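# Optimal invertibility of logistic-map matrices and forward–backward decryption of multiple-image blends

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the $m\times m$ matrix filled with $m^2$ consecutive iterates of the logistic map $x\mapsto\mu x(1-x)$. It is the key matrix in an open problem of Tianchai on image decryption by forward–backward splitting. For every Collet–Eckmann parameter $\mu$ and a uniformly distributed seed, we prove that its least singular value has order $m^{-1/2}$. This value is below $\varepsilon m^{-1/2}$ with probability at most $C\varepsilon+Ce^{-cm}$, and above $Km^{-1/2}$ with probability at most $Ce^{-cK}$. The first estimate matches the Rudelson–Vershynin bound for independent entries, although here one entry determines all the others. If the map has an attracting cycle, the least singular value is exponentially small for almost every seed. These two cases cover almost every $\mu$. At Collet–Eckmann parameters, we obtain a forward–backward decryption algorithm whose worst-case amplification of small noise has optimal order for most seeds. If the invariant measure is also mixing, we find the limiting eigenvalue distribution for almost every seed; for $\mu=4$ it is the circular law. All results concern exact orbits.

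**MSC:** 60B20; 37E05; 47J25; 65F35

**Keywords:** Logistic map; Least singular value; Collet–Eckmann condition; Circular law; Forward–backward method; Multiple-image blends problem

## 1 Introduction

Let $\mathcal A:H_1\to H_2$ be a bounded linear map between real Hilbert spaces. For $i=1,2$, let $f_i$ be inverse strongly monotone and $B_i$ maximal monotone on $H_i$. The split monotone variational inclusion problem of Moudafi [2] asks for a point $x^*$ with

$$0\in (f_1+B_1)x^*,\qquad 0\in (f_2+B_2)\mathcal Ax^*. \tag{1.1}$$

Tianchai [1] treated (1.1) by the scheme FBSA_Err,

$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=z_n+\gamma_n\mathcal A^*\big(J^{B_2}_{\eta_n}((I-\eta_nf_2)\mathcal Az_n+\xi_n)-\mathcal Az_n\big),\\ x_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)J^{B_1}_{\lambda_n}((I-\lambda_nf_1)y_n+\varepsilon_n),\end{cases}\tag{1.2}$$

in which $J^B_\lambda$ is a resolvent, $f$ is a contraction, and $\xi_n,\varepsilon_n$ are errors.

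The main application in [1] is to chaos-based image encryption. From now on, $(x_n)$ denotes an orbit of the logistic map,

$$x_{n+1}=T(x_n)=\mu x_n(1-x_n),\qquad x_0\in[0,1],\quad 0<\mu\le4.$$

The key matrix is filled column by column:

$$A=A_m=(x_{jm+i})_{0\le i,j<m}. \tag{1.3}$$

An image $H\in[0,1]^{m\times m}$ is encrypted with $A$, corrupted by noise $E$, and blended with known carrier images $C_i$ using known weights. In [1] the encryption is entrywise multiplication. The open problem posed there asks how to use (1.2) when it is the matrix product:

$$L^\dagger=AH+E,\qquad M=\rho L^\dagger+\sum_i\beta_iC_i,\qquad\rho>0. \tag{1.4}$$

Write $s_1\ge\dots\ge s_m$ for the singular values of a matrix. The accuracy of any decoder for (1.4), and the speed of a splitting method, depend on $s_m(A)$. The mathematical question behind the open problem is therefore whether a chaotic orbit makes a matrix as invertible as independent random numbers do.

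For a matrix $G$ with independent, identically distributed, centered subgaussian entries of variance one, Rudelson and Vershynin [3] proved

$$\mathbb P\{s_m(G)\le\varepsilon m^{-1/2}\}\le C\varepsilon+e^{-cm}. \tag{1.5}$$

The Gaussian case [4] shows that the linear term is sharp. Matching upper estimates appear in [5, 6], and Tao and Vu [7] proved the circular law under a second-moment assumption. Results for dependent entries use other structure, such as exchangeability [8] or conditional densities [9]. The matrix (1.3) has neither.

Chaotic matrices are used as substitutes for random ones in signal processing. Yu et al. [10], for instance, sample the orbit at a fixed distance to weaken the dependence. The closest rigorous work known to us is that of Adhikari and Lemm [11]. They fill a matrix from an orbit of the doubling map, skip a block of iterates between rows, and assume a positive power spectrum. They prove a local law and bulk universality for the singular values, which do not control the least one. We are not aware of an earlier polynomial lower bound for $s_m(A_m)$, even when $\mu=4$.

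In this paper, we prove the estimate (1.5) for $A_m$, together with a matching upper estimate, at every Collet–Eckmann parameter and for a uniform seed. No iterates are skipped, and no nondegeneracy hypothesis is imposed. For almost every other parameter, $A_m$ is exponentially close to a matrix of bounded rank for almost every seed.

The new tool is Lemma 3.3, a bound for the characteristic function of $\sum a_nx_n$ that allows arbitrary coefficients. Its proof uses Dolgopyat's $L^2$ majorants [12] within the regeneration construction of Korepanov [13]. The nondegeneracy it needs comes from continuing the inverse branches of $T$ to complex infinity. The passage from linear forms to matrices follows the geometric method of [3, 5]. Our freezing of distant entries is related to the resampling in [11].

Section 2 collects known results and sets up the regeneration. Section 3 proves the invertibility theorem. Section 4 applies it to (1.4) and to the eigenvalues of $A_m$, and Sect. 5 concludes.

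## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C$ may change from line to line. Unless we say otherwise, they depend only on $\mu$.

The parameter $\mu$ is called:

(i) *regular* if $T$ has a periodic orbit whose multiplier has modulus less than one;

(ii) *Collet–Eckmann* if $|(T^n)'(T(1/2))|\ge ce^{cn}$ for all $n$;

(iii) *mixing Collet–Eckmann* if, in addition, the unique absolutely continuous invariant probability measure $\nu$ of $T$ is mixing.

For example, $\mu=4$ is mixing Collet–Eckmann.

**Lemma 2.1** ([14–16]) *Almost every $\mu\in(0,4]$ is regular or Collet–Eckmann. The two sets are disjoint and have positive measure. If $\mu$ is regular, almost every orbit converges to the attracting cycle.*

**Lemma 2.2** *Let $\mu$ be Collet–Eckmann.*

(i) ([17, Sect. 4]) *Some open interval $U\ni1/2$ is partitioned, up to a null set, into intervals that are mapped diffeomorphically onto $U$ by iterates $T^\tau$. The iterates of the induced map $F=T^\tau$ have uniformly bounded distortion, and $\operatorname{Leb}\{\tau>n\}\le Ce^{-cn}$.*

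(ii) ([18]) *There is $\lambda\in(0,1)$ such that every interval on which $T^n$ is monotone has length at most $C\lambda^n$.*

(iii) (Mañé; see [16, Chap. III]) *There is an open interval $V$, with $1/2\in V\subset U$ and with boundary orbits avoiding $V$, whose first entry map has branches onto $V$, bounded distortion, and an entry time with an exponential tail.*

**Lemma 2.3** ([19]) *For a stationary, irreducible, aperiodic, geometrically ergodic Markov chain, let $\Phi$ be a function of the path that changes by at most $L_k$ when the $k$th state is changed. Then*
$$\mathbb P\{|\Phi-\mathbb E\Phi|>t\}\le2\exp\Big(-ct^2\Big/\sum L_k^2\Big),$$
*where $c$ depends only on the chain.*

**Lemma 2.4**

(i) ([20]) *A real random variable $X$ satisfies $\sup_v\mathbb P\{|X-v|\le\varepsilon\}\le C\varepsilon\int_{|t|\le1/\varepsilon}|\mathbb Ee^{\mathrm itX}|\,dt$.*

(ii) ([7]) *If $B$ has independent columns, then $\sum s_k(B)^{-2}=\sum d_k^{-2}$, where $d_k$ is the distance from column $k$ to the span of the others. Independence here means linear independence.*

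(iii) ([7]) *Let $A_m,G_m$ be random matrices with $m^{-2}(\|A_m\|_F^2+\|G_m\|_F^2)$ almost surely bounded. Suppose that for almost every $z\in\mathbb C$,*
$$m^{-1}\big(\log|\det(m^{-1/2}A_m-z)|-\log|\det(m^{-1/2}G_m-z)|\big)\to0\quad\text{almost surely.}$$
*Then the difference of the empirical eigenvalue distributions of $m^{-1/2}A_m$ and $m^{-1/2}G_m$ tends weakly to zero almost surely.*

(iv) ([21]) *Let $G_m$ have independent centered Gaussian entries, with variance $\sigma_i\in[c,C]$ in row $i$. The empirical eigenvalue distribution of $m^{-1/2}G_m$ is asymptotic, in probability, to the following rotation-invariant law. For $r^2<m^{-1}\sum\sigma_i$, the disc of radius $r$ has mass $1-u$, where $m^{-1}\sum_i\sigma_i/(r^2+u\sigma_i)=1$. Larger discs have mass one.*

### 2.1 Regeneration of the orbit

Fix a Collet–Eckmann parameter and a number $\theta\in(\lambda,1)$. A *branch* $\psi$ of length $n=|\psi|$ is the inverse, defined on $U$, of a diffeomorphic restriction of $T^n$. For $j\le|\psi|$, the map $\psi_{[j]}=T^{|\psi|-j}\circ\psi$ is a branch of length $j$.

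The critical values of $T^n$ are real. Hence every branch extends univalently to $\mathcal D=U\cup(\mathbb C\setminus\mathbb R)$ and maps nonreal points to nonreal points. Different branches of equal length differ at every point of $\mathcal D$.

After replacing $F$ by an iterate, we may choose a partition element whose closure $J$ lies in $U$. Let $P_0$ be normalized Lebesgue measure on $J$. Koebe's theorem and Lemma 2.2(ii) give, for all branches,

$$|\psi'|\le C_0\lambda^{|\psi|},\qquad|\psi''|\le C_0|\psi'|\qquad\text{on }J. \tag{2.1}$$

The first bound also holds on each compact subset of $\mathcal D$, with another constant.

The next lemma is a form of the construction in [13].

**Lemma 2.5** *There is a countable family $\mathcal W$ of branches mapping $U$ into $J$, closed under composition and containing two different branches of equal length, with the following properties. Each $w\in\mathcal W$ satisfies $|w'|\le\theta^{|w|}/4$ on $J$, and there are probabilities $\pi_w>0$ with*

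$$P_0=\sum_w\pi_w\,w_*P_0,\qquad\sum_w\pi_we^{c|w|}<\infty. \tag{2.2}$$

*There are also branches $\psi$ and probabilities $q_\psi$ with $\sum q_\psi e^{c|\psi|}<\infty$ and $\operatorname{Leb}|_{[0,1]}\le C\sum q_\psi\psi_*P_0$.*

*Proof* By bounded distortion, successive return times of $F$ have uniformly bounded conditional exponential moments. A number of steps of $F$ with an exponential tail therefore takes a number of steps of $T$ with an exponential tail. This applies to the first return of $F$ to $J$, whose inverse branches map $U$ into $J$. Take an iterate of this return map so high that its inverse branches $\varphi$ satisfy $C_0\lambda^{|\varphi|}\le\theta^{|\varphi|}/4$. Let $\mathcal W$ consist of their nonempty finite compositions. For $\varphi\ne\tilde\varphi$, the branches $\varphi\circ\tilde\varphi$ and $\tilde\varphi\circ\varphi$ are different and have equal length.

Put $K=4C_0$ and $\xi=e^{-K/2}/2$. Let $h$ be a probability density with respect to $P_0$ such that $|(\log h)'|\le K$. The normalization $h_\varphi$ of $(h\circ\varphi)|\varphi'|$ satisfies $|(\log h_\varphi)'|\le K/2$, so $h_\varphi\ge2\xi$. Thus $\tilde h_\varphi=(h_\varphi-\xi)/(1-\xi)$ satisfies the same hypothesis as $h$, and

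$$hP_0=\sum_\varphi m_\varphi\,\varphi_*\big(\xi P_0+(1-\xi)\tilde h_\varphi P_0\big),\qquad m_\varphi=\int_{\varphi(J)}h\,dP_0\le e^KP_0(\varphi(J)).$$

Iterating from $h=1$ gives (2.2). The exponential moment is finite because the number of factors is geometric and each factor has a conditional exponential tail.

For $y\in V$, stop at the first $k$ for which $F^ky\in J$ and the branch interval of $F^k$ containing $y$ lies in $V$. This $k$ has an exponential tail, by Lemma 2.2(ii) and bounded distortion. Composing with the first entry branches to $V$ partitions $[0,1]$, up to a null set, into intervals $\psi(J)$ for which $|\psi|$ has an exponential tail. Take $q_\psi=\operatorname{Leb}\psi(J)$ and use (2.1). □

Choose $\psi$ with law $q$ and independent *words* $w_1,w_2,\dots$ with law $\pi$. Define

$$x_0=\lim_{k\to\infty}\psi\circ w_1\circ\dots\circ w_k(y),\qquad S_k=|\psi|+|w_1|+\dots+|w_k|,$$

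where the limit does not depend on $y\in J$. We call the $S_k$ *renewal times*. By (2.2), $x_{S_0}$ has law $P_0$ and is independent of $\psi$. Lebesgue measure is therefore at most $C$ times the law of $x_0$. **It suffices to bound exceptional probabilities in this model, and all proofs use it.**

Let $p=\gcd\{|w|:w\in\mathcal W\}$. Consider the Markov chain that records the current word and the position in it, in units of $p$. It is irreducible and aperiodic, and it is geometrically ergodic by (2.2). Its stationary version defines an orbit $(x_n^\circ)_{n\in\mathbb Z}$ whose law is invariant under the shift by $p$. Put $\bar x_n=\mathbb Ex^\circ_{n-S_0}$, with $S_0$ held fixed. This sequence is $p$-periodic.

In the mixing case, $x^\circ_0$ has law $\nu$. Indeed, its law is absolutely continuous and $T^p$-invariant. Its average over $p$ iterates is $\nu$, and $T^p$ is ergodic for $\nu$.

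By (2.1), two chain paths that agree over a time interval $[n,n+\ell]$ give values of $x_n^\circ$ differing by at most $C\lambda^\ell$. Suppose $\Phi(x^\circ)$ is $L_n$-Lipschitz in its $n$th variable. As a function of the chain, it then has difference bounds whose squares sum to at most $C\sum L_n^2$. It extends from admissible paths to all sequences with the same bounds. Lemma 2.3 gives

$$\mathbb P\{|\Phi-\mathbb E\Phi|>t\}\le2\exp\Big(-ct^2\Big/\sum L_n^2\Big). \tag{2.3}$$

Geometric ergodicity similarly gives

$$|\operatorname{Cov}(\Phi_1,\Phi_2)|\le Ce^{-c\ell} \tag{2.4}$$

for products $\Phi_1,\Phi_2$ of at most three centered entries each, provided that all indices in $\Phi_2$ exceed those in $\Phi_1$ by at least $\ell$.

We will condition on the words outside a *window* $[n_1,n_2)$, where $0\le n_1<n_2$. Let $S$ be the first renewal time that is at least $n_1$. Let $S'$ be the last renewal time in $[S,n_2]$, or $S'=S$ if there is none. Put

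$$\mathcal I=[S,S')\cap\mathbb Z,\qquad N=S'-S,\qquad D=n_2-n_1-N.$$

Let $\mathcal F$ be generated by $\psi$, the words before $S$, the number $N$, and the words after $S'$. Given $\mathcal F$, a list of middle words of total length $N$ has probability $u_N^{-1}\prod\pi_{w}$. Here $u_N$ is the probability that $S_0+N$ is a renewal time. The renewal theorem gives $u_N\ge c$ whenever $u_N>0$.

**Lemma 2.6** *For every window:*

(i) $\mathbb P\{D>t\}\le Ce^{-ct}$.

(ii) *The entries $x_n$ with $n\ge n_2$ are $\mathcal F$-measurable. There are $\mathcal F$-measurable "frozen" entries $\tilde x_n$, $n<n_1$, with $\sum_{n<n_1-\ell}|x_n-\tilde x_n|\le C\lambda^\ell$ for all $\ell\ge0$.*

(iii) *Given $\mathcal F$, the vector $(x_n)_{n_1\le n<n_2}$ is within $\ell^1$-distance $C+D$ of a random vector in the unit cube whose law is at most $C$ times the law of $(x^\circ_{n-S_0})_{n_1\le n<n_2}$.*

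(iv) *If $a$ is $\mathcal F$-measurable, is supported in the window, and has $\|a\|\le1$, then*
$$\mathbb P\Big\{\Big|\sum a_n(x_n-\bar x_n)\Big|>t\Big\}\le Ce^{-ct^2}.$$

*Proof* A given interval of $t$ nonnegative integers contains no renewal with probability at most $\mathbb P\{|\psi|\ge t\}+\sum_{k\ge t}\mathbb P\{|w_1|>k\}$. This proves (i).

For $n<S$, we have $x_n=\chi_{[S-n]}(x_S)$ for an $\mathcal F$-measurable branch $\chi$. Replacing $x_S$ by a fixed point of the interval $J$, chosen once and for all, proves (ii).

For (iii), condition the stationary chain to renew at $S-S_0$ and $S'-S_0$. This event has probability at least $c$, and the middle words have the law described above. When we use the same middle words, the entries in $\mathcal I$ differ by at most $C\lambda^{S'-n}$.

The Euclidean distance in (iii) is at most $\sqrt{C+D}$. So (iv) follows from (i) and (2.3). □

## 3 Main result

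For a positive integer $p$, let $\Pi$ be the orthogonal projection onto the $p$-periodic vectors of length $m$.

**Theorem 3.1** *Let $\mu$ be Collet–Eckmann and let $x_0$ be uniformly distributed on $[0,1]$. There are $c,C>0$ and an integer $p\ge1$, depending only on $\mu$, such that the following hold for all $m$.*

(i) *For every $\varepsilon\ge0$,*
$$\mathbb P\{s_m(A_m)\le\varepsilon m^{-1/2}\}\le C\varepsilon+Ce^{-cm}.$$
*The same holds for $A_m-Z$, where $Z$ is any fixed complex matrix with $\|Z\|\le K_0\sqrt m$. The constants then also depend on $K_0$.*

(ii) *For every $K\ge1$,*
$$\mathbb P\{s_m(A_m)\ge Km^{-1/2}\}\le Ce^{-cK}.$$

(iii) *With probability at least $1-Ce^{-cm}$, both $\|(I-\Pi)A_m\|$ and $\|A_m(I-\Pi)\|$ are at most $C\sqrt m$.*

The proof needs three lemmas. The first shows that a change of backward itinerary cannot be invisible to a linear form.

Fix different words $u_0,v_0\in\mathcal W$ of a common length $\ell_0$. For $j\ge1$, put $\omega_j=(u_0^k)_{[j]}$ and $\tilde\omega_j=(v_0^k)_{[j]}$. The powers denote composition, and $k$ is any integer with $k\ell_0\ge j$.

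Let $\mathcal K$ be the set of real sequences $(\alpha_j)_{j\ge1}$ such that, for some $j_0\in[\ell_0,\ell_0+p)$,

$$\alpha_{j_0}=1,\qquad|\alpha_j|\le\theta^{-|j-j_0|}\quad\text{for all }j.$$

It is compact in the product topology. Since $\lambda<\theta$, the series

$$\Delta_\alpha=\sum_{j\ge1}\alpha_j(\omega_j'-\tilde\omega_j')$$

converges locally uniformly on $\mathcal D$, uniformly in $\alpha\in\mathcal K$.

**Lemma 3.2** *There are $\delta_1>0$ and a finite set $\mathcal V\subset\mathcal W$ of words of a common length $\ell_1$ with the following property. For every $\alpha\in\mathcal K$ and every interval $J'\subset J$ of length at most $\delta_1$, some $w\in\mathcal V$ satisfies $|w'\cdot\Delta_\alpha\circ w|\ge\delta_1$ on $J'$.*

*Proof* We first show that $\Delta_\alpha\not\equiv0$. Let $\psi$ be a branch of length $j\ge1$. The polynomial $T^j$ has degree $2^j$, so as $t\to+\infty$,

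$$\psi(\mathrm it)\sim c_\psi t^{2^{-j}},\qquad\psi'(\mathrm it)\sim-\mathrm i\,2^{-j}c_\psi t^{2^{-j}-1},\qquad-\mu^{2^j-1}c_\psi^{2^j}=\mathrm i. \tag{3.1}$$

The number $c_\psi$ is nonreal. For large $t$, each of the $2^j$ possible values of $c_\psi$ corresponds to exactly one root of $T^j(z)=\mathrm it$. Different branches of length $j$ therefore have different constants $c_\psi$.

Let $j_*$ be the least $j$ with $\alpha_j\ne0$ and $\omega_j\ne\tilde\omega_j$. Such an index exists because $j_0$ qualifies. Choose a multiple $K$ of $\ell_0$ with $K\ge j_*+2$. By (3.1), the first $K$ terms of $\Delta_\alpha(\mathrm it)$ have a sum asymptotic to a nonzero multiple of $t^{2^{-j_*}-1}$.

For $j>K$, we have $\omega_j=\omega_{j-K}\circ\omega_K$. Koebe's theorem in a half-plane gives $|\psi'(z)|\le C_\sigma|z|\lambda^{|\psi|}$ for every branch, whenever $|z|\ge1$ and $|\operatorname{Im}z|\ge\sigma|z|$. Since $c_{\omega_K}$ is nonreal, for large $t$ we get

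$$|\omega_j'(\mathrm it)|\le C_K\lambda^j\,t^{2^{1-K}-1}\qquad(j>K).$$

The same holds for $\tilde\omega_j$. The remaining terms thus sum to $o(t^{2^{-j_*}-1})$, and $\Delta_\alpha\not\equiv0$.

By compactness and Hurwitz's theorem, the number of zeros of $\Delta_\alpha$ in $J$ is bounded uniformly in $\alpha$. Choose $k$ with $2^k$ above this bound. Let $\mathcal V$ consist of the $2^k$ compositions of $k$ factors from $\{u_0,v_0\}$. For each $y\in J$, the points $w(y)$ with $w\in\mathcal V$ are distinct. Hence $\max_{w\in\mathcal V}|w'(y)\Delta_\alpha(w(y))|$ is positive on the compact set $\mathcal K\times J$. Uniform continuity completes the proof. □

For a finitely supported real sequence $a$, call $r$ a *peak* if $a_r\ne0$ and $|a_k|\le|a_r|\theta^{-|k-r|}$ for all $k$. Given a window, put

$$R(a)=\sum_{r\in\mathcal I,\ r\text{ a peak}}\min(a_r^2,1).$$

**Lemma 3.3** *For every window and every $\mathcal F$-measurable, finitely supported real sequence $a$,*

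$$\Big|\mathbb E\Big[\exp\Big(\mathrm i\sum a_nx_n\Big)\,\Big|\,\mathcal F\Big]\Big|\le C(1+\|a\|_\infty)\,e^{-cR(a)}.$$

*Proof* Fix the data in $\mathcal F$. Shift time so that $S=0$, and extend $a$ by zero. Let $\chi$ be the branch describing the orbit before $S$. For a branch $w$, put

$$\Phi_{n,w}=\sum_{j=1}^{|w|}a_{n-j}w_{[j]},\qquad b_n=\max_{k<n}|a_k|\theta^{n-k}.$$

By (2.1) and Lemma 2.5, on $J$ we have

$$|\Phi_{n,w}'|\le C_1b_n,\qquad b_{n-|w|}|w'|\le b_n/4, \tag{3.2}$$

the second bound for $w\in\mathcal W$. Here $C_1=C_0\sum_{j\ge1}(\lambda/\theta)^j$. Define functions on $J$ by $f_n=0$ for $n<0$, $f_0=e^{\mathrm i\Phi_{0,\chi}}$, and

$$f_n=\sum_{w\in\mathcal W}\pi_we^{\mathrm i\Phi_{n,w}}f_{n-|w|}\circ w\qquad(n\ge1).$$

The conditional expectation has modulus $|f_N(x_N)|/u_N$. It therefore suffices to bound $\sup|f_N|$.

*Step 1: Majorants.* Put $h_n=0$ for $n<0$ and $h_0=1$. For $n\ge1$, set

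$$\bar h_n^2=\sum_w\pi_wh_{n-|w|}^2\circ w,\qquad d_n=1-\frac{|f_n|^2}{\bar h_n^2},\qquad\kappa_n=1-\frac{d_n}2,\qquad h_n=\sqrt{\kappa_n}\,\bar h_n.$$

If $\bar h_n\equiv0$, take $d_n=1$. We claim that

$$|f_n|\le h_n,\qquad|f_n'|\le4C_1b_nh_n,\qquad|h_n'|\le4C_1b_nh_n. \tag{3.3}$$

The last inequality implies that $h_n$ is either positive or identically zero.

The claim holds for $n\le0$. Assume it for smaller indices. Then (3.2) and Cauchy–Schwarz give

$$|f_n|\le\bar h_n,\qquad|f_n'|\le2C_1b_n\bar h_n,\qquad|\bar h_n'|\le C_1b_n\bar h_n.$$

It follows that

$$0\le d_n\le1,\qquad|d_n'|\le6C_1b_n,\qquad|(\log\kappa_n)'|\le6C_1b_n. \tag{3.4}$$

Since $\max(1-d_n,1/2)\le\kappa_n$, we obtain (3.3).

*Step 2: Cancellation after a peak.* Let $r\in\mathcal I$ be a peak. Let $n=n(r)$ be the multiple of $p$ for which $n-\ell_1-r\in[\ell_0,\ell_0+p)$. Then $c|a_r|\le b_n\le C|a_r|$, and the sequence $\alpha_j=a_{n-\ell_1-j}/a_r$ belongs to $\mathcal K$.

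We claim that, for a small constant $\delta_2$,

$$\frac1{|J'|}\int_{J'}d_n\ge c\min(a_r^2,1)\quad\text{whenever }J'\subset J,\quad\frac{\delta_2}{2(1+b_n)}\le|J'|\le\frac{\delta_2}{1+b_n}. \tag{3.5}$$

We may assume $\bar h_n>0$. Take $\delta_2\le\min(\delta_1,|J|)$, and choose $w\in\mathcal V$ by Lemma 3.2. Put $u=u_0^k\circ w$ and $v=v_0^k\circ w$, where $k$ is a constant to be fixed. Then

$$\Phi_{n,u}'-\Phi_{n,v}'=a_r\big(w'\cdot\Delta_\alpha\circ w+O((\lambda/\theta)^{k\ell_0})\big). \tag{3.6}$$

For $g\in\mathcal W$, write

$$\zeta_g=\frac{e^{\mathrm i\Phi_{n,g}}f_{n-|g|}\circ g}{\bar h_n},\qquad\varrho_g=\frac{h_{n-|g|}\circ g}{\bar h_n}.$$

Then $|\zeta_g|\le\varrho_g$ and $\sum\pi_g\varrho_g^2=1$, so

$$d_n=\sum_g\pi_g(\varrho_g^2-|\zeta_g|^2)+\sum_g\pi_g|\zeta_g-f_n/\bar h_n|^2. \tag{3.7}$$

Let $\pi_*$ be the least of $\pi_u,\pi_v$ over $w\in\mathcal V$. Take $\delta_2\le\pi_*/(1200C_1)$. If $d_n\ge\pi_*/100$ somewhere on $J'$, then (3.4) gives $d_n\ge\pi_*/200$ throughout $J'$. This proves (3.5) in that case.

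Otherwise, (3.7) shows that on $J'$, for $g=u,v$,

$$|\zeta_g-f_n/\bar h_n|\le1/10,\qquad|\zeta_g|\ge1/2,\qquad\varrho_g\le2|\zeta_g|.$$

The principal argument $\vartheta$ of $\zeta_u/\zeta_v$ is then smooth, and $\vartheta^2\le Cd_n/\pi_*$. By (3.3) and (2.1),

$$|\vartheta'-(\Phi_{n,u}'-\Phi_{n,v}')|\le16C_0C_1(\lambda/\theta)^{|u|}b_n.$$

The constants in this estimate and in (3.6) do not depend on $k$. Fix $k$ so large that the two errors total at most $\delta_1|a_r|/2$. Then $|\vartheta'|\ge\delta_1|a_r|/2$ on $J'$. The mean of $\vartheta^2$ over $J'$ is therefore at least $\delta_1^2a_r^2|J'|^2/48$, and (3.5) follows.

*Step 3: Accumulation.* Let $\eta_n$ be the maximum of $\min(a_r^2,1)$ over peaks $r\in\mathcal I$ with $n(r)=n$, or zero if there are none. Then

$$\sum_{n\le N}\eta_n\ge R(a)/p-C.$$

Partition $J$ into intervals as in (3.5). For some constant $\gamma>0$, we obtain

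$$\int\kappa_nG\,dP_0\le e^{-\gamma\eta_n}\int G\,dP_0\qquad\text{if }G\ge0\text{ and }|G'|\le2C_1b_nG. \tag{3.8}$$

Define $G_n=0$ for $n<0$, $G_0=1$, and

$$G_n=e^{\gamma\eta_n}\kappa_n\sum_w\pi_wG_{n-|w|}\circ w\qquad(n\ge1).$$

By (3.2), (3.4) and induction, $|G_n'|\le8C_1b_nG_n$, and (3.8) applies to the last sum. Summing over $n$ and using (2.2), we get

$$\sum_{n=1}^N\int G_n\,dP_0\le\sum_{k=0}^{N-1}\sum_w\pi_w\int G_k\circ w\,dP_0=\sum_{k=0}^{N-1}\int G_k\,dP_0.$$

Thus $\int G_N\,dP_0\le1$. The derivative bound gives $\sup G_N\le C(1+b_N)$.

Expand $h_N^2$ and $G_N$ as sums over lists of words of total length $N$. Corresponding terms differ by the factor $\exp(\gamma\sum\eta_n)$, where $n$ runs over the renewal times of the list. By Cauchy–Schwarz and $\kappa_n\le1$,

$$h_N^4\le G_N\;\mathbb E\exp\Big(-\gamma\sum_{0<n\le N,\ n\text{ a renewal}}\eta_n\Big).$$

The expectation refers to the unconditioned renewal process started at zero.

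For the stationary chain, the sum in the exponent has mean $c\sum_{n\le N}\eta_n$, because $\eta$ is supported on multiples of $p$. Its squared difference bounds total at most $\sum_{n\le N}\eta_n$. By Lemma 2.3, it is less than half its mean with probability at most $2\exp(-c\sum_{n\le N}\eta_n)$. Conditioning on a renewal at zero costs only a constant factor. Hence

$$|f_N|^4\le h_N^4\le C(1+\|a\|_\infty)e^{-cR(a)}.\qquad\square$$

**Lemma 3.4** *Fix a window. All coefficients and targets $v$ below are $\mathcal F$-measurable and may be complex.*

(i) *Let $W$ be a matrix acting on finitely many entries of $x$, with $\|W\|\le1$ and $d=\|W\|_F^2$. Suppose that the squared norms of its columns indexed by $\mathcal I$ sum to at least $d/2$. Then*
$$\mathbb P\{\|Wx-v\|\le c\sqrt d\mid\mathcal F\}\le Ce^{-cd}.$$

(ii) *Let $a$ be finitely supported, with $\|a\|\le1$. Suppose that $|a_n|\ge\delta/\sqrt m$ for at least $\delta m$ indices in $\mathcal I$. Then, for all $\varepsilon\ge0$,*
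$$\mathbb P\Big\{\Big|\sum a_nx_n-v\Big|\le\varepsilon\,\Big|\,\mathcal F\Big\}\le C_\delta(\varepsilon+e^{-c_\delta m}).$$

*Proof* For real $a\ne0$, put $Q(a)=\sum_{n\in\mathcal I}\min(a_n^2,1)$. Assign to each $n$ an index $r$ maximizing $|a_r|\theta^{|r-n|}$. By the triangle inequality, $r$ is a peak. Also $|a_n|\le|a_r|\theta^{|r-n|}$.

We use $\min(t^2,1)\le\min(t^2,|t|)$. The indices assigned to a peak $r\in\mathcal I$ contribute at most $C|a_r|\min(|a_r|,1)$ to $Q(a)$. Those assigned to peaks outside the interval $\mathcal I$ contribute at most $C\|a\|_\infty$ in total. By Cauchy–Schwarz, $Q(a)\le C\|a\|(1+\sqrt{R(a)})$. Consequently,

$$R(a)\ge c\,Q(a)^2/\|a\|^2-1. \tag{3.9}$$

(i) Separating real and imaginary parts, we may assume that $W$ and $v$ are real. We may also assume that $d$ is large. Let $g$ be an independent standard Gaussian vector and put $a=W^Tg$. Both $\|a\|$ and $\sqrt{Q(a)}$ are $1$-Lipschitz in $g$. We have $\mathbb E_g\|a\|^2=d$. Since each $a_n$ has variance at most one, we also have $\mathbb E_gQ(a)\ge cd$.

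By Gaussian concentration, $\|a\|\le2\sqrt d$ and $Q(a)\ge cd$ except with probability $Ce^{-cd}$. Lemma 3.3 and (3.9) give

$$\mathbb E\big[e^{-\|Wx-v\|^2/2}\mid\mathcal F\big]\le\mathbb E_g\Big|\mathbb E\big[e^{\mathrm i\sum a_nx_n}\mid\mathcal F,g\big]\Big|\le Ce^{-cd}.$$

Markov's inequality proves (i).

(ii) Passing to the real or imaginary part and halving $\delta$, we may assume that $a$ is real. For $0<t\le\sqrt m$, we have $Q(ta)\ge c_\delta t^2$. So (3.9) gives $R(ta)\ge c_\delta t^2-1$. The peaks do not depend on $t$, so $R(ta)$ is nondecreasing in $t$.

The conditional characteristic function is therefore at most $C(1+|t|)e^{-c_\delta\min(t^2,m)}$ in modulus. For $0<\varepsilon\le1$, Lemma 2.4(i) bounds the probability by $C_\delta\varepsilon(1+\varepsilon^{-2}e^{-c_\delta m})$. This suffices for $\varepsilon\ge e^{-c_\delta m/2}$. Smaller values follow by monotonicity. □

*Proof of Theorem 3.1* We may assume that $m$ is large.

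*Proof of* (iii). Let $\bar A=(\bar x_{jm+i})$. Apply Lemma 2.6(iv), with window $[0,m^2)$, to $u^T(A-\bar A)v$. A union bound over two $1/4$-nets of the unit sphere gives

$$\mathbb P\{\|A-\bar A\|>C\sqrt m\}\le Ce^{-m}. \tag{3.10}$$

The rows and columns of $\bar A$ are $p$-periodic. Hence $(I-\Pi)\bar A=\bar A(I-\Pi)=0$, which proves (iii).

*Proof of* (i). Put $B=A-Z$ and assume $\varepsilon\le1$. For a fixed unit vector $u\in\mathbb C^m$, the linear map $A\mapsto(I-\Pi)Au$ has norm at most one and squared Frobenius norm $m-p$. Its columns outside $\mathcal I$ account for at most $D$ of the latter. Lemmas 2.6(i) and 3.4(i) give

$$\mathbb P\{\|(I-\Pi)Bu\|\le c\sqrt m\}\le Ce^{-cm}. \tag{3.11}$$

The same argument applies to $B^*$.

Call a unit vector *spread* if at least $\delta m$ of its coordinates have modulus at least $\delta/\sqrt m$. Every other unit vector lies within $3\delta$ of a fixed set of at most $\binom m{\lfloor\delta m\rfloor}(3/\delta)^{2\delta m}$ unit vectors. Fix $\delta$ small. By (3.11), (iii) and a union bound, there is an event $\mathcal E$ of probability at least $1-Ce^{-cm}$ on which

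$$\|Bu\|,\ \|B^*u\|\ge c\sqrt m\qquad\text{for every unit }u\text{ that is not spread.} \tag{3.12}$$

For each column index $j$, use the window $[jm+\lceil\delta m/8\rceil,(j+1)m)$. Obtain $\tilde B$ from $B$ by freezing the columns before $j$. By Lemma 2.6(ii),

$$\|B-\tilde B\|\le\tau:=C\lambda^{\delta m/8},$$

and all columns of $\tilde B$ except the $j$th are $\mathcal F$-measurable. Choose an $\mathcal F$-measurable unit vector $n_j$ orthogonal to those columns. Write $B_j$ for column $j$ of $B$, and let

$$\mathcal E_j=\{n_j\text{ is spread and }|n_j^*B_j|\le(\varepsilon+\tau\sqrt m)/\delta\}.$$

Except with probability $Ce^{-cm}$, at most $\delta m/2$ indices of column $j$ lie outside $\mathcal I$. Lemma 3.4(ii) therefore gives $\mathbb P(\mathcal E_j)\le C\varepsilon+Ce^{-cm}$.

Suppose that $\mathcal E$ holds and that $\|Bu\|\le\varepsilon/\sqrt m$ for a unit vector $u$. Then $u$ is spread, by (3.12). For each $j$ with $|u_j|\ge\delta/\sqrt m$,

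$$|n_j^*B_j|\,|u_j|=|n_j^*\tilde Bu|\le\varepsilon/\sqrt m+\tau.$$

It follows that $\|B^*n_j\|\le|n_j^*B_j|+\tau\le C$. By (3.12), $n_j$ is spread. Thus at least $\delta m$ of the events $\mathcal E_j$ occur, and

$$\mathbb P\{s_m(B)\le\varepsilon/\sqrt m\}\le\mathbb P(\mathcal E^c)+\frac1{\delta m}\sum_j\mathbb P(\mathcal E_j)\le C\varepsilon+Ce^{-cm}.$$

*Proof of* (ii). Since $s_m(A)\le\sqrt m$, we may assume $K\le m$. Write $X_k$ and $\bar X_k$ for the columns of $A$ and $\bar A$. Put

$$d_k=\operatorname{dist}\big(X_k,\operatorname{span}\{X_j:j\notin\{0,k\}\}\big),$$

and let $\mathcal E'$ be the event that $s_m(A)\ge K/\sqrt m$ and $\|A-\bar A\|\le C\sqrt m$. By (3.10), it suffices to bound $\mathbb P(\mathcal E')$. We first show that

$$\mathbb P(\mathcal E'\cap\{d_k>t\})\le Ce^{-ct^2}. \tag{3.13}$$

Use the window $[km,(k+1)m)$. Consider the columns with $j\notin\{0,k-1,k\}$, and freeze those with $j<k$. This changes them by at most $C\lambda^m$ in total. Let $P$ be the projection onto the orthogonal complement of the resulting columns. It is $\mathcal F$-measurable.

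On $\mathcal E'$, the rank of $P$ is at most three. Moreover, $P$ is within $C\sqrt m\lambda^m$ of the corresponding projection for the unfrozen columns. Hence $d_k\le\|PX_k\|+1$.

Let $z$ be the average of the coordinate vectors $e_j$ over $j\equiv k\pmod p$ with $j\notin\{0,k-1,k\}$. Then $\bar Az=\bar X_k$ and $\|z\|\le C/\sqrt m$. On $\mathcal E'$, this gives

$$\|P\bar X_k\|\le\|PAz\|+\|(A-\bar A)z\|\le C.$$

Lemma 2.6(iv), applied to an orthonormal basis of the range of $P$, now proves (3.13).

Put $t^2=\gamma K$, where $\gamma$ is a small constant. By (3.13) and Markov's inequality, we may discard a part of $\mathcal E'$ of probability $Ce^{-c\gamma K}$. On the rest, $d_0\le t$, and $d_k\le t$ for at least $m/2$ indices $k\ge1$.

Let $A'=[X_1,\dots,X_{m-1}]$, with pseudoinverse $A'^+$, and put $W=Km^{-1/2}A'^+$. This matrix is $\mathcal F$-measurable for the window $[0,m)$. On the remaining event, $\|W\|\le1$. Lemma 2.4(ii) also gives

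$$\|W\|_F^2=\frac{K^2}m\sum_{k\ge1}d_k^{-2}\ge\frac{K^2}{2t^2}=\frac K{2\gamma}.$$

By Lemmas 2.6(i) and 3.4(i), after discarding probability $Ce^{-cK/\gamma}$, we have $\|A'^+X_0\|\ge c\sqrt m/t$. The matrix $A$ maps the vector $(1,-A'^+X_0)$ to a vector of norm $d_0$. Consequently,

$$s_m(A)\le\frac{t^2}{c\sqrt m}=\frac{\gamma K}{c\sqrt m}.$$

For $\gamma<c$, this contradicts $\mathcal E'$. Hence $\mathbb P(\mathcal E')\le Ce^{-cK}$. □

**Corollary 3.5** *For almost every $\mu\in(0,4]$, exactly one of the following holds.*

(i) *The parameter is Collet–Eckmann. Then Theorem 3.1 applies, and for almost every seed, $s_m(A_m)\ge m^{-2}$ for all large $m$.*

(ii) *The map has an attracting cycle of some period $q$. Then, for almost every seed, $s_{q+2}(A_m)\le Ce^{-cm}$ for $m\ge q+2$, where $C$ may depend on the seed.*

*Proof* The alternatives are those of Lemma 2.1. For (i), take $\varepsilon=m^{-3/2}$ and use the Borel–Cantelli lemma. In case (ii), almost every orbit approaches a $q$-periodic sequence exponentially fast. Replace all columns but the first by the corresponding columns of that sequence. The result has rank at most $q+1$ and lies within $Ce^{-cm}$ of $A_m$. □

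**Remark 3.6** Regular parameters are dense [22]. Choosing $\mu$ in the customary range $[3.57,4]$ therefore does not by itself give a usable key matrix. Our constants are not explicit, and we do not decide the particular key $\mu=3.57$, $x_0=0.25$, $m=256$ used in [1]. We make no claim about floating-point orbits or cryptographic security.

## 4 Applications

We now apply Theorem 3.1 to the decryption problem and to the eigenvalues of the key matrix.

### 4.1 Image-feature extraction with multiple-image blends problem

The mean of the orbit produces large singular values, which slow down a splitting method. We reduce them with the preconditioner

$$\Gamma=(I+m^{-1}A\Pi A^T)^{-1}.$$

It differs from the identity by a matrix of rank at most $p$. Let $\mathcal C=[0,1]^{m\times m}$. In (1.1), take

$$\mathcal AX=\Gamma^{1/2}AX,\quad f_1=0,\quad B_1=\partial i_{\mathcal C},\quad f_2(Y)=Y-\Gamma^{1/2}L^\dagger,\quad B_2=0,$$

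where $i_{\mathcal C}$ is the indicator function of $\mathcal C$. With $\eta_n=1$, $\alpha_n=0$, constant inertia and no error terms, (1.2) becomes the following algorithm.

**Algorithm 1** Decryption for the matrix product

1. Compute $L^\dagger=\rho^{-1}(M-\sum\beta_iC_i)$.
2. Put $\gamma=s_1(\Gamma^{1/2}A)^{-2}$ and $\kappa=s_1(\Gamma^{1/2}A)/s_m(\Gamma^{1/2}A)$.
3. Choose $X_{-1}=X_0\in\mathcal C$. For $n\ge0$, compute

$$\begin{cases}Z_n=X_n+\frac{\kappa-1}{\kappa+1}(X_n-X_{n-1}),\\ Y_n=Z_n-\gamma A^T\Gamma(AZ_n-L^\dagger),\\ X_{n+1}=P_{\mathcal C}Y_n,\end{cases}$$

where $P_{\mathcal C}$ clips each entry to $[0,1]$.

These parameters lie outside the hypotheses of [1]. We use instead the standard rate for accelerated proximal gradient steps [23, Theorem 10.42]. Suppose that the smooth part of a convex objective $\Psi$ is $\sigma$-strongly convex and has a $\kappa^2\sigma$-Lipschitz gradient. Then the iterates satisfy

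$$\Psi(X_n)-\Psi(\hat X)\le(1-\kappa^{-1})^n\Big(\Psi(X_0)-\Psi(\hat X)+\frac\sigma2\|X_0-\hat X\|_F^2\Big), \tag{4.1}$$

where $\hat X$ is the minimizer.

**Theorem 4.1**

(i) *Let $\mu$ be Collet–Eckmann and $0<\varepsilon\le1$. Outside a set of seeds of measure $C\varepsilon+Ce^{-cm}$, Algorithm 1 is well defined and $\kappa\le Cm/\varepsilon$. For all $H\in\mathcal C$, all $E$ and all $n$,*
$$\|X_n-H\|_F\le2\kappa m\,e^{-n/(2\kappa)}+\frac{4\sqrt m}\varepsilon\|E\|_F.$$

(ii) *Let $\mu$ be Collet–Eckmann and $K\ge1$. Outside a set of seeds of measure $Ce^{-cK}$, the following holds for $0<\eta\le s_m(A)/2$. Every decoder has worst-case error at least $\sqrt m\,\eta/(2K)$ over $H\in\mathcal C$ and $\|E\|_F\le\eta$.*

(iii) *Let $\mu$ be regular. For almost every seed, noise of norm at most $Ce^{-cm}$ forces a worst-case error of at least $1/4$ for every decoder. Here $C$ may depend on the seed.*

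*Proof* (i) Put $\hat A=\Gamma^{1/2}A$. We have $(\hat A\Pi)(\hat A\Pi)^T=m(I-\Gamma)$. So Theorem 3.1(iii) gives

$$\|\hat A\|\le\sqrt m+\|A(I-\Pi)\|\le C\sqrt m.$$

Also $\hat A^{-1}\hat A^{-T}=A^{-1}A^{-T}+\Pi/m$. By Theorem 3.1(i), outside the stated set,

$$\sigma:=s_m(\hat A)^2\ge\varepsilon^2/(2m).$$

This proves the bound on $\kappa$.

Apply (4.1) to $\Psi(X)=\frac12\|\Gamma^{1/2}(AX-L^\dagger)\|_F^2+i_{\mathcal C}(X)$. The diameter of $\mathcal C$ is $m$, and $\Psi(X_0)\le\kappa^2\sigma m^2+\|E\|_F^2$. Strong convexity gives

$$\|X_n-\hat X\|_F\le2\kappa m\,e^{-n/(2\kappa)}+\sqrt{2/\sigma}\,\|E\|_F.$$

The point $\hat A\hat X$ is the projection of $\hat AH+\Gamma^{1/2}E$ onto the convex set $\hat A\mathcal C$, which contains $\hat AH$. Hence $\|\hat X-H\|_F\le\|E\|_F/\sqrt\sigma$. Adding the two estimates proves (i).

(ii), (iii) Let $u$ be a unit vector with $\|Au\|=s_m(A)$, and let $0<t\le1/2$. Let $H$ have all entries $1/2$. Obtain $H'\in\mathcal C$ by adding $tu$ to its first column.

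The data $AH'$ arise both from $H'$ without noise and from $H$ with noise of norm $ts_m(A)$. Every decoder errs by at least $t/2$ in one of these cases. For (ii), take $t=\eta/s_m(A)$ and use Theorem 3.1(ii). For (iii), take $t=1/2$ and use the proof of Corollary 3.5(ii). □

A direct linear solver also has noise amplification of order $\sqrt m$. Theorem 4.1 supplies this guarantee, together with a convergence rate, for the splitting method requested in [1].

### 4.2 Eigenvalues of the key matrix

Let $\mu$ be mixing Collet–Eckmann. Denote the variance and the power spectrum of the stationary orbit by

$$v=\operatorname{Var}x_0^\circ,\qquad g(\vartheta)=\sum_{k\in\mathbb Z}\operatorname{Cov}(x^\circ_0,x^\circ_k)e^{\mathrm ik\vartheta}.$$

The function $g$ is continuous, by (2.4).

**Theorem 4.2** *Let $\mu$ be mixing Collet–Eckmann. Then $\min g>0$. For almost every seed, the empirical eigenvalue distribution of $m^{-1/2}A_m$ converges weakly to a rotation-invariant law on the disc of radius $\sqrt v$. The mass $F(r)$ of the disc of radius $r\in(0,\sqrt v)$ is determined by*

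$$\frac1{2\pi}\int_0^{2\pi}\frac{g(\vartheta)}{r^2+(1-F(r))\,g(\vartheta)}\,d\vartheta=1. \tag{4.2}$$

*For $\mu=4$, the limit is the uniform distribution on the disc of radius $1/\sqrt8$.*

*Proof* Here $x^\circ$ is stationary and $\bar x_n=\bar x$ is constant.

*Step 1: Positivity of $g$.* Use the window $[0,m)$ and the coefficients $a_n=m^{-1/2}e^{\mathrm in\vartheta}$. By Lemma 3.4(ii), for large $m$ we have $|\sum a_n(x_n-\bar x)|\ge c$ with probability at least $1/2$.

The approximation in Lemma 2.6(iii) changes this sum by at most $(C+D)/\sqrt m$. Hence $\mathbb E|\sum a_n(x_n^\circ-\bar x)|^2\ge c$ for large $m$. The left side tends to $g(\vartheta)$.

The covariance matrix $\Sigma$ of $(x_n^\circ)_{0\le n<m}$ therefore satisfies $cI\le\Sigma\le CI$. Let $G$ have independent $N(0,\Sigma)$ columns, independent of the orbit. Fix $z\in\mathbb C$. In Steps 2 and 3, constants may depend on $z$ and on the number $\eta$ introduced below.

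*Step 2: Comparison of singular values.* For $\eta>0$, put

$$\Phi(A)=m^{-1}\operatorname{tr}(YY^*+\eta)^{-1},\qquad Y=m^{-1/2}A-z.$$

This function is $Cm^{-3/2}$-Lipschitz in each entry and $C/m$-Lipschitz in the Frobenius norm. By (2.3) and Lemma 2.6(i), (iii), its deviation from a deterministic number tends to zero almost surely. Since $\Phi$ is bounded, $\Phi(A)-\mathbb E\Phi(A)\to0$ almost surely. Gaussian concentration gives the same conclusion for $G$.

To compare expectations, we use quadratic forms in the columns, as in [24]. Subtracting $\bar x$ from every entry is a rank-one change and alters $\Phi$ by $O(1/m)$. Replace the centered columns by those of $G$, from left to right.

At step $j$, use the window $[jm,(j+1)m)$. Conditionally on $\mathcal F$ and on the earlier Gaussian columns, the matrix

$$\mathcal R=\Big(\sum_{k\ne j}Y_kY_k^*+\eta\Big)^{-1}$$

is fixed. If $\xi$ is the column in use, then

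$$m\Phi=\operatorname{tr}\mathcal R-\frac{y^*\mathcal R^2y}{1+y^*\mathcal Ry},\qquad y=m^{-1/2}\xi-ze_j.$$

The fraction is bounded and is a Lipschitz function of the two quadratic forms. It is therefore enough to prove that

$$y^*\mathcal My-m^{-1}\operatorname{tr}(\mathcal M\Sigma)-|z|^2\mathcal M_{jj}\to0\quad\text{in probability}, \tag{4.3}$$

for both choices of $\xi$, uniformly in $j$ and in matrices $\mathcal M$ of bounded norm.

For Gaussian $\xi$ this is immediate. For the orbit, Lemma 2.6(iii) reduces it to the centered stationary vector. The cross term then has variance $O(1/m)$.

For the quadratic term, put $\ell=\log^2m$. By (2.4), $\operatorname{Cov}(\xi_a\xi_b,\xi_{a'}\xi_{b'})=O(e^{-c\ell})$ if one of the four indices is farther than $\ell$ from all the others. The same holds if the two pairs are farther than $\ell$ apart. In the remaining cases, $(a',b')$ is within $3\ell$, coordinatewise, of $(a,b)$ or $(b,a)$. Hence

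$$\operatorname{Var}(\xi^T\mathcal M\xi)\le C\ell^2\|\mathcal M\|_F^2+o(1)\le Cm\log^4m.$$

This proves (4.3).

Thus $\Phi(A)-\Phi(G)\to0$ almost surely for all rational $\eta>0$. The singular value distributions of $m^{-1/2}A-z$ and $m^{-1/2}G-z$ have almost surely bounded second moments. Their difference therefore tends weakly to zero.

*Step 3: Small singular values.* Put $B=A-z\sqrt m\,I$. By Theorem 3.1(i), almost surely $s_m(B)\ge m^{-3}$ for all large $m$.

We follow the distance argument of [7]. For $\sqrt m\le k<m$, let $B'$ consist of the first $m-\lceil k/2\rceil$ columns of $B$. For column $j$ of $B'$, use the window $[jm+\lceil k/16\rceil,(j+1)m)$ and freeze the earlier columns. Let $W$ be the projection onto the orthogonal complement of the other columns of $B'$, frozen in this way. Its rank is at least $k/2$. By Lemmas 2.6(i) and 3.4(i), $\|WB_j\|\ge c\sqrt k$ except with probability $Ce^{-ck}$.

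If $s_m(B)\ge m^{-3}$, the coefficients of the projection of $B_j$ onto the unfrozen columns have norm at most $Cm^4$. The true distance is thus at least $\|WB_j\|-Cm^4\lambda^{k/16}$. Almost surely, for large $m$, all these distances are at least $c\sqrt k$, simultaneously in $j$ and $k$. Lemma 2.4(ii) and interlacing give

$$\frac k2\,s_{m-k}(B)^{-2}\le\sum_is_i(B')^{-2}\le\frac{Cm}k.$$

Hence $s_{m-k}(B)\ge ck/\sqrt m$ for $\sqrt m\le k<m$. Together with the bound on $s_m(B)$, this yields

$$\limsup_{m\to\infty}\frac1m\sum_i\big(s_i(B)/\sqrt m\big)^{-1/8}<\infty\qquad\text{almost surely.}$$

The same distance argument applies directly to $G$, since its columns are independent and $\Sigma\ge cI$.

*Step 4: The limit.* Steps 2 and 3 show that the logarithm is uniformly integrable for both singular value distributions. They therefore verify the hypotheses of Lemma 2.4(iii).

Diagonalizing $\Sigma$ shows that $G$ is orthogonally similar to a matrix as in Lemma 2.4(iv), whose row variances are the eigenvalues of $\Sigma$. By Szegő's theorem, their distribution tends to that of $g(\vartheta)$ with $\vartheta$ uniform. Thus the eigenvalue distribution of $m^{-1/2}G$ converges in probability to the law (4.2). Since $G$ is independent of the seed, Fubini's theorem gives convergence for almost every seed.

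For $\mu=4$, the stationary orbit is $x_n^\circ=(1-\cos2^n\vartheta)/2$ for $n\ge0$, with $\vartheta$ uniform. Hence $g\equiv1/8$, and (4.2) gives $F(r)=8r^2$. □

## 5 Conclusion

For exact orbits, we have determined the invertibility of the logistic key matrix at almost every parameter.

1. At every Collet–Eckmann parameter, with a uniform seed, the least singular value has order $m^{-1/2}$. Its lower tail obeys the bound known for independent entries. For most seeds, Algorithm 1 solves the matrix-product problem of [1], with the optimal order of worst-case amplification for small noise.
2. At every regular parameter and for almost every seed, the matrix is exponentially close to one of bounded rank. Worst-case decryption is then exponentially unstable.
3. At every mixing Collet–Eckmann parameter and for almost every seed, the limiting eigenvalue distribution is determined by the power spectrum through (4.2).

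We have not identified a limiting law for $\sqrt m\,s_m(A_m)$. We have also not treated the null set of parameters that are neither regular nor Collet–Eckmann.

## References

1. Tianchai, P.: Split monotone variational inclusion with errors for image-feature extraction with multiple-image blends problem. Fixed Point Theory Algorithms Sci. Eng. (2023)
2. Moudafi, A.: Split monotone variational inclusions. J. Optim. Theory Appl. **150**, 275–283 (2011)
3. Rudelson, M., Vershynin, R.: The Littlewood–Offord problem and invertibility of random matrices. Adv. Math. **218**, 600–633 (2008)
4. Edelman, A.: Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl. **9**, 543–560 (1988)
5. Rudelson, M., Vershynin, R.: The least singular value of a random square matrix is $O(n^{-1/2})$. C. R. Math. **346**, 893–896 (2008)
6. Nguyen, H.H.: Random matrices: overcrowding estimates for the spectrum. J. Funct. Anal. **275**, 2197–2224 (2018)
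7. Tao, T., Vu, V.: Random matrices: universality of ESDs and the circular law. With an appendix by M. Krishnapur. Ann. Probab. **38**, 2023–2065 (2010)
8. Adamczak, R., Chafaï, D., Wolff, P.: Circular law for random matrices with exchangeable entries. Random Struct. Algorithms **48**, 454–479 (2016)
9. Alt, J., Krüger, T.: Inhomogeneous circular law for correlated matrices. J. Funct. Anal. **281**, 109120 (2021)
10. Yu, L., Barbot, J.-P., Zheng, G., Sun, H.: Compressive sensing with chaotic sequence. IEEE Signal Process. Lett. **17**, 731–734 (2010)
11. Adhikari, A., Lemm, M.: Universal eigenvalue statistics for dynamically defined matrices. arXiv:2201.00851
12. Dolgopyat, D.: On decay of correlations in Anosov flows. Ann. Math. **147**, 357–390 (1998)
13. Korepanov, A.: Rates in almost sure invariance principle for dynamical systems with some hyperbolicity. Commun. Math. Phys. **363**, 173–190 (2018)
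14. Avila, A., Moreira, C.G.: Statistical properties of unimodal maps: the quadratic family. Ann. Math. **161**, 831–881 (2005)
15. Jakobson, M.V.: Absolutely continuous invariant measures for one-parameter families of one-dimensional maps. Commun. Math. Phys. **81**, 39–88 (1981)
16. de Melo, W., van Strien, S.: One-Dimensional Dynamics. Springer, Berlin (1993)
17. Bruin, H., Luzzatto, S., van Strien, S.: Decay of correlations in one-dimensional dynamics. Ann. Sci. Éc. Norm. Supér. **36**, 621–646 (2003)
18. Nowicki, T., Sands, D.: Non-uniform hyperbolicity and universal bounds for S-unimodal maps. Invent. Math. **132**, 633–680 (1998)
19. Dedecker, J., Gouëzel, S.: Subgaussian concentration inequalities for geometrically ergodic Markov chains. Electron. Commun. Probab. **20**, no. 64 (2015)
20. Esseen, C.G.: On the Kolmogorov–Rogozin inequality for the concentration function. Z. Wahrscheinlichkeitstheor. Verw. Geb. **5**, 210–216 (1966)
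21. Cook, N., Hachem, W., Najim, J., Renfrew, D.: Non-Hermitian random matrices with a variance profile (II): properties and examples. arXiv:2007.15438, Theorems 2.3, 2.4 and 4.1
22. Graczyk, J., Świątek, G.: Generic hyperbolicity in the logistic family. Ann. Math. **146**, 1–52 (1997)
23. Beck, A.: First-Order Methods in Optimization. SIAM, Philadelphia (2017)
24. Bai, Z., Zhou, W.: Large sample covariance matrices without independence structures in columns. Stat. Sin. **18**, 425–442 (2008)
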